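# A Short Proof of the Residual Rate of a Regularized Projection Algorithm for Monotone Inverse Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Alizadeh and Jalilzadeh recently bounded the best expected squared residual of a regularized projection algorithm for monotone stochastic inverse variational inequalities. Their proof follows the iterates along the solutions of a family of regularized problems. We give a shorter proof in which the regularized residual itself serves as the Lyapunov function. It uses elementary properties of the projection and one scalar recursion, and it requires no regularized solutions, no a priori bound on the iterates, and no unbiasedness of the oracle. It covers the full parameter range of the original theorem and also gives more. The bound holds at the last iterate, and a different admissible choice of parameters improves the rate from $O(T^{-1/2})$ to $O(T^{-1+\zeta})$, for any $\zeta>0$.

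## 1 Introduction

Inverse variational inequalities (IVIs) model the choice of a control whose response must lie in a prescribed set. Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F(x)\triangleq\mathbb E[G(x,\xi)]$ be the mean of a random map $G(\cdot,\xi):\mathbb R^n\to\mathbb R^n$. The stochastic inverse variational inequality asks for $x^*\in\mathbb R^n$ with

$$
F(x^*)\in X,\qquad \langle y-F(x^*),x^*\rangle\ge 0\quad\text{for all }y\in X. \tag{SIVI}
$$

He and Liu [9] developed projection methods for deterministic IVIs, and Anh and Hai [2] proved asymptotic convergence of a Tikhonov-regularized scheme for monotone $F$. For the stochastic problem, Alizadeh, Parra Polanco and Jalilzadeh [1] obtained an $O(1/T)$ rate when $F$ is co-coercive. Smith, Alizadeh and Jalilzadeh [12] then treated monotone Lipschitz maps with their Regularized Variance-Controlled Inverse Projected Gradient (RVC-IPG) method. Their main result [12, Theorem 2] bounds the smallest expected squared residual among the first $T$ iterates, and gives the rate $O(T^{-1/2})$.

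The proof in [12] is the only one known to us. It invokes an existence theorem for the regularized problems, and bounds the size and variation of their solutions. It then derives a recursion for the distance from the iterates to these moving solutions, and shows that this distance is bounded in mean square. Finally, it extracts the residual by a weighted summation by parts. We show that these steps can be avoided.

### 1.1 Applications

In road pricing, $x$ is a vector of tolls, $F(x)$ is the mean traffic flow they induce, and $X$ encodes limits on that flow. Taxation in a commodity network leads to the same model. In both cases $F$ is accessible only through noisy observations; see [9, 12].

### 1.2 Contribution

Our contributions are the following.

1. **A short proof.** We derive one two-point inequality for the regularized residual and use it twice. Applied to a point and a solution of (SIVI), it shows that the residual controls the regularization term. Applied to consecutive iterates, it shows that the residual contracts up to the sampling error. A scalar recursion then gives [12, Theorem 2] in full (Corollary 1).
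2. **A stronger conclusion.** The same argument bounds every iterate, and uses only a second-moment bound on the sampling error (Theorem 1).
3. **Better complexity for the same method.** For any $\zeta>0$, an expected squared residual of at most $\epsilon$ can be reached with $O(\epsilon^{-1-\zeta})$ iterations and $O(\epsilon^{-3-\zeta})$ samples (Corollary 2). The bounds in [12] are $O(\epsilon^{-2})$ and $O(\epsilon^{-4-2\delta})$, with $\delta>0$.

The ingredients have precedents. When one of its two points solves the regularized problem, our Lemma 2 is essentially [12, Lemma 7]. Strong monotonicity of projection residuals was studied by Zhao and Li [15] for variational inequalities, and is noted for IVIs in [13, Remark 1]. Lemma 1(ii) is the classical scaling property of projections [5, 8]. The scalar argument is of the type introduced by Chung [7].

The idea of comparing consecutive iterates comes from the analysis of Halpern-type and anchored methods, notably by Sabach and Shtern [11], Surina et al. [14], and Cai and Zheng [4]. Chen [6] interprets anchoring as Tikhonov regularization. The deterministic proofs in [4, 14] first bound the iterates, then their differences, and then the residual. In the stochastic setting, Cai et al. [3] use a potential involving the true operator value for co-coercive problems, and Kim and Alacaoglu [10] compare the iterates with a noiseless sequence. In our argument, Lemma 3 replaces the bound on the iterates, and Lemma 4 absorbs arbitrary errors pathwise.

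## 2 Preliminaries

This section fixes the notation and the noise model, and records two facts about projections.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf P_X$ for the projection onto $X$. A map $A$ is $\mu$-strongly monotone if $\langle A(x)-A(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\mu=0$. Recall that $\mathbf P_X$ and $I-\mathbf P_X$ are both nonexpansive, and that

$$
z=\mathbf P_X[u]\iff z\in X\ \text{ and }\ \langle u-z,y-z\rangle\le0\ \text{ for all }y\in X. \tag{1}
$$

At the iterate $x_k$ the method draws $N_k$ samples, with error

$$
w_k\triangleq\frac1{N_k}\sum_{j=1}^{N_k}G(x_k,\xi_{j,k})-F(x_k).
$$

**Assumption 1.** There is $\nu>0$ such that $\mathbb E[\|w_k\|^2]\le\nu^2/N_k$ for all $k\ge0$.

This follows from [12, Assumption 1], which imposes the same bound conditionally on the past and also requires conditional mean zero.

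All residuals in this paper are values of the map

$$
h(u,v)\triangleq u-\mathbf P_X[u-v].
$$

**Lemma 1.** *Let $u,u',v,v'\in\mathbb R^n$ and $t\ge1$.*

*(i) $\|h(u,v)-h(u',v')-(v-v')\|\le\|(u-u')-(v-v')\|$. In particular, $h(\cdot,v)$ is nonexpansive.*

*(ii) $\|h(u,tv)\|\le t\|h(u,v)\|$.*

*Proof.* (i) We have $h(u,v)-v=(I-\mathbf P_X)[u-v]$, and $I-\mathbf P_X$ is nonexpansive.

(ii) Put $z=\mathbf P_X[u-v]$ and $a=u-z=h(u,v)$. By (1), $z$ is also the projection of $z+t(u-v-z)=u-tv+(t-1)a$. Hence $\|z-\mathbf P_X[u-tv]\|\le(t-1)\|a\|$, and so $\|h(u,tv)\|\le\|a\|+(t-1)\|a\|$. ∎

## 3 The RVC-IPG Method

For $\eta>0$, the residual of (SIVI) is

$$
H(x,\eta)\triangleq F(x)-\mathbf P_X[F(x)-\eta x]=h(F(x),\eta x).
$$

By (1), it vanishes exactly at the solutions of (SIVI). The method of [12] adds a vanishing multiple of a strongly monotone map $\Phi$ to $F$, and steps along the sampled residual.

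**Algorithm 1 (RVC-IPG [12]).** Given $x_0\in\mathbb R^n$, positive sequences $\lambda_k,\eta_k,\theta_k$, and batch sizes $N_k$, compute for $k=0,1,\dots$

$$
u_k=\frac1{N_k}\sum_{j=1}^{N_k}G(x_k,\xi_{j,k})+\lambda_k\Phi(x_k),\qquad
z_k=\mathbf P_X[u_k-\eta_kx_k],\qquad
x_{k+1}=x_k-\theta_k(u_k-z_k).
$$

Define the regularized operator and the regularized residual by

$$
F_k\triangleq F+\lambda_k\Phi,\qquad R_k(x)\triangleq h(F_k(x),\eta_kx).
$$

The direction $g_k\triangleq u_k-z_k$ equals $h(F_k(x_k)+w_k,\eta_kx_k)$. Since $h(\cdot,v)$ is nonexpansive,

$$
x_{k+1}=x_k-\theta_kg_k,\qquad \|g_k-R_k(x_k)\|\le\|w_k\|, \tag{2}
$$

and, for every $x$,

$$
\|R_k(x)-H(x,\eta_k)\|\le\lambda_k\|\Phi(x)\|. \tag{3}
$$

## 4 Convergence Analysis

Throughout this section we work with the problem class and the parameters of [12].

**Assumption 2.** The map $F$ is monotone and $L_1$-Lipschitz on $\mathbb R^n$. The map $\Phi$ is $\mu$-strongly monotone, with $\mu>0$, and $L_2$-Lipschitz on $\mathbb R^n$. Problem (SIVI) has a solution $x^*$.

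Let $0<p\le q\le r<1$ with $p+r<1$, and set

$$
\lambda_k=(k+1)^{-p},\quad \eta_k=C_1(k+1)^q,\quad \theta_k=C_2(k+1)^{-r},\quad
C_1=\frac{(L_1+L_2)^2}{\mu},\quad C_2=\frac1{8C_1}. \tag{4}
$$

Write $\alpha_k\triangleq\theta_k\eta_k$ and $\gamma_k\triangleq\theta_k\lambda_k\mu$. Since $p\le q\le r$ and $\mu\le L_2$,

$$
\eta_k\lambda_k\mu\ge(L_1+L_2)^2,\qquad \gamma_k\le\alpha_k\le\tfrac18. \tag{5}
$$

The first lemma says that $R_k$ is both co-coercive and strongly monotone.

**Lemma 2.** *For all $x,y\in\mathbb R^n$ and $k\ge0$,*

$$
2\langle R_k(x)-R_k(y),x-y\rangle\ge\frac1{\eta_k}\|R_k(x)-R_k(y)\|^2+\lambda_k\mu\|x-y\|^2.
$$

*Proof.* Put $d=x-y$. The map $F_k$ is $\lambda_k\mu$-strongly monotone and $(L_1+L_2)$-Lipschitz. By Lemma 1(i) and (5),

$$
\|R_k(x)-R_k(y)-\eta_kd\|^2\le\|F_k(x)-F_k(y)-\eta_kd\|^2\le(\eta_k^2-\eta_k\lambda_k\mu)\|d\|^2 .
$$

Expand the left side and divide by $\eta_k$. ∎

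We now introduce the Lyapunov function. With $\varphi\triangleq\|\Phi(x^*)\|$, let

$$
V_k(x)\triangleq\big(\|R_k(x)\|^2+\lambda_k^2\varphi^2\big)^{1/2},\qquad K\triangleq2+3L_2/\mu .
$$

Comparing $x$ with $x^*$ shows that $V_k$ dominates the true residual and changes slowly with $k$.

**Lemma 3.** *For all $x\in\mathbb R^n$ and $k\ge0$,*

$$
\|H(x,\eta_k)\|\le KV_k(x)\qquad\text{and}\qquad V_{k+1}(x)\le\Big(1+\frac K{k+1}\Big)V_k(x).
$$

*Proof.* Since $H(x^*,\eta_k)=0$, (3) gives $\|R_k(x^*)\|\le\lambda_k\varphi$. Lemma 2 and the Cauchy–Schwarz inequality then give

$$
\lambda_k\mu\|x-x^*\|\le2\|R_k(x)-R_k(x^*)\|\le2(\|R_k(x)\|+\lambda_k\varphi)\le3V_k(x).
$$

Therefore

$$
\lambda_k\|\Phi(x)\|\le\lambda_k\varphi+L_2\lambda_k\|x-x^*\|\le(K-1)V_k(x). \tag{6}
$$

Together with (3), this proves the first claim.

Next, let $t=1+\frac1{k+1}$. As $p,q\in(0,1)$, we have $1\le\eta_{k+1}/\eta_k\le t$ and $0\le\lambda_k-\lambda_{k+1}\le\lambda_k/(k+1)$. By Lemma 1 and (6),

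$$
\|R_{k+1}(x)\|\le\|h(F_k(x),\eta_{k+1}x)\|+(\lambda_k-\lambda_{k+1})\|\Phi(x)\|
\le t\|R_k(x)\|+\frac{K-1}{k+1}V_k(x).
$$

Since also $\lambda_{k+1}\varphi\le t\lambda_k\varphi$, the triangle inequality in $\mathbb R^2$ yields $V_{k+1}(x)\le\big(t+\frac{K-1}{k+1}\big)V_k(x)$, which is the second claim. ∎

Comparing $x_{k+1}$ with $x_k$ shows that each step contracts the residual, up to the sampling error.

**Lemma 4.** *On every sample path of Algorithm 1, and for all $k\ge0$,*

$$
\|R_k(x_{k+1})\|^2\le\Big(1-\frac{\gamma_k}2\Big)\|R_k(x_k)\|^2+3\alpha_k\|w_k\|^2 .
$$

*Proof.* Let $a=R_k(x_k)$ and $\Delta=R_k(x_{k+1})-a$, and omit the index $k$ from $g,w,\alpha,\gamma$. Since $x_{k+1}-x_k=-\theta_kg$, Lemma 2 gives $2\langle\Delta,g\rangle\le-\|\Delta\|^2/\alpha-\gamma\|g\|^2$. Using $\|a-g\|\le\|w\|$ from (2), and $\alpha\le\frac12$, we obtain

$$
\begin{aligned}
\|a+\Delta\|^2-\|a\|^2&=2\langle\Delta,g\rangle+2\langle\Delta,a-g\rangle+\|\Delta\|^2\\
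&\le-\gamma\|g\|^2+2\|\Delta\|\|w\|-\frac{\|\Delta\|^2}{2\alpha}\\
&\le-\gamma\|g\|^2+2\alpha\|w\|^2 .
\end{aligned}
$$

The claim follows because $\|g\|^2\ge\frac12\|a\|^2-\|w\|^2$ and $\gamma\le\alpha$. ∎

The last two lemmas combine into a single recursion, which gives the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with the parameters (4) and batch sizes $N_k\ge(k+1)^s$, where $s\ge p+q$. Then there is a constant $B>0$ such that*

$$
\mathbb E[\|H(x_k,\eta_k)\|^2]\le B\big((k+1)^{-2p}+(k+1)^{p+q-s}\big)\qquad\text{for all }k\ge0 .
$$

*Proof.* Put

$$
v_k=\mathbb E[V_k(x_k)^2],\qquad b_k=(k+1)^{-2p}+(k+1)^{p+q-s},\qquad A=\varphi^2+6C_1\nu^2/\mu .
$$

Adding $\lambda_k^2\varphi^2$ to both sides in Lemma 4 gives

$$
V_k(x_{k+1})^2\le\Big(1-\frac{\gamma_k}2\Big)V_k(x_k)^2+\frac{\gamma_k}2\Big(\lambda_k^2\varphi^2+\frac{6\eta_k}{\lambda_k\mu}\|w_k\|^2\Big).
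$$

By Assumption 1, the last parenthesis has expectation at most $Ab_k$. Hence, by Lemma 3,

$$
v_{k+1}\le\Big(1+\frac K{k+1}\Big)^2\Big[\Big(1-\frac{\gamma_k}2\Big)v_k+\frac{\gamma_k}2Ab_k\Big]. \tag{7}
$$

Let $m_k=\max\{2A,\,v_k/b_k\}$. The square bracket in (7) is at most $(1-\gamma_k/4)m_kb_k$. Both exponents in $b_k$ lie in $[-s,0]$, so $b_k\le(1+\frac1{k+1})^sb_{k+1}$. It follows that

$$
m_{k+1}\le\max\{1,c_k\}\,m_k,\qquad c_k\triangleq\exp\Big(\frac{(2+s)K}{k+1}-\frac{\gamma_k}4\Big).
$$

Now $\gamma_k=\mu C_2(k+1)^{-p-r}$ with $p+r<1$, so only finitely many $c_k$ exceed $1$. Thus $m\triangleq\sup_km_k$ is finite, and Lemma 3 gives $\mathbb E[\|H(x_k,\eta_k)\|^2]\le K^2v_k\le K^2m\,b_k$. ∎

The main theorem of [12] follows by taking $k=T-1$. In that paper, the constant $M$ below measures the variation of the regularized solutions. Here it can be any nonnegative number.

**Corollary 1 ([12, Theorem 2]).** *Let Assumptions 1 and 2 hold. Use the parameters (4) and $N_k=\lceil(k+1)^{1+\delta}\rceil$, with $\delta>0$. There are constants $C,D>0$ such that, for all $T\ge1$ and $M\ge0$,*

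$$
\begin{aligned}
\min_{0\le k\le T-1}\mathbb E[\|H(x_k,\eta_k)\|^2]\le\frac1T\Big[&(8pC_1M)^2\sum_{k=0}^{T-1}(k+1)^{-2+r+q}\Big(\tfrac{16C_1(k+1)^{p+r}}{\mu}+\tfrac{(k+1)^{q-r}}4+3\Big)\\
&+8C_1\nu^2\sum_{k=0}^{T-1}(k+1)^{r+q-1-\delta}\Big(10C_2(k+1)^{-2r}+\tfrac{4(k+1)^{p-r}}\mu\Big)\\
&+8C\sum_{k=0}^{T-1}(k+1)^{-2p}+64C_1^2D^2T^{q+r}\Big].
\end{aligned}
$$

*Proof.* Theorem 1 applies with $s=1+\delta$, because $p+q\le p+r<1$. Since $p\le r$,

$$
\mathbb E[\|H(x_{T-1},\eta_{T-1})\|^2]\le B\big(T^{-2p}+T^{p+q-1-\delta}\big)\le\frac BT\Big[\sum_{k=0}^{T-1}(k+1)^{-2p}+T^{q+r}\Big].
$$

Take $C=B/8$ and $D=\sqrt B/(8C_1)$. The other two terms in the stated bound are nonnegative. ∎

**Remark 1.** Like [12, Theorem 2], Corollary 1 asserts only the existence of $C$ and $D$. The values produced by our proof are crude: they grow exponentially in $L_2/\mu$, unlike those that can be read from the proof in [12]. The almost sure convergence result [12, Theorem 1] is a separate statement, which we neither use nor reprove.

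The bound in Corollary 1 is of order $T^{-1/2}$ when $p=q=r=\frac14$. It is never of smaller order, since it contains terms of order $T^{-2p}$ and $T^{q+r-1}$, and $q+r\ge2p$. Theorem 1 does not have this restriction.

**Corollary 2.** *Let Assumptions 1 and 2 hold. In (4) take $p=q=r\in(0,\frac12)$, and let $N_k=\lceil(k+1)^{4p}\rceil$.*

*(i) For any fixed $\bar\eta\in(0,C_1]$, we have $\mathbb E[\|H(x_T,\bar\eta)\|^2]\le\mathbb E[\|H(x_T,\eta_T)\|^2]=O(T^{-2p})$.*

*(ii) These quantities are at most $\epsilon$ after $O(\epsilon^{-1/(2p)})$ iterations and $O(\epsilon^{-2-1/(2p)})$ samples.*

*Proof.* (i) The rate is Theorem 1 with $s=4p$. The first inequality holds because $\|H(x,\eta)\|$ is nondecreasing in $\eta$, as also shown in [12]. To see this, note that $z_\eta=\mathbf P_X[F(x)-\eta x]$ minimizes $\eta^{-1}\|y-F(x)\|^2+2\langle x,y\rangle$ over $y\in X$. For $\eta<\eta'$, test each minimizer against the other and add the two inequalities. This gives

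$$
\Big(\frac1\eta-\frac1{\eta'}\Big)\big(\|z_\eta-F(x)\|^2-\|z_{\eta'}-F(x)\|^2\big)\le0 .
$$

(ii) Take $T$ of order $\epsilon^{-1/(2p)}$, and use $\sum_{k<T}N_k=O(T^{1+4p})$. ∎

For $p=\frac14$, the batch size $N_k=k+1$ already gives the rate $O(T^{-1/2})$, with $O(\epsilon^{-4})$ samples. Taking $p$ close to $\frac12$ gives the complexities stated in Section 1.2.

### 4.1 Deterministic IVI

When $F$ is evaluated exactly, $w_k=0$ and the batch sizes play no role.

**Theorem 2.** *Let Assumption 2 hold, and run Algorithm 1 with exact evaluations of $F$ and the parameters (4). Then $\|H(x_k,\eta_k)\|^2=O((k+1)^{-2p})$. The exponent $2p$ cannot be improved.*

*Proof.* For the upper bound, apply Theorem 1 with $s=3p+q$.

For the lower bound, take $n=1$, $X=\{0\}$, $F(x)=x-1$, $\Phi(x)=x$ and $x_0=0$, with $L_1=L_2=\mu=1$. Then $x_{k+1}=x_k-\theta_k((1+\lambda_k)x_k-1)$ is a convex combination of $x_k$ and $1/(1+\lambda_k)$. Since $1/(1+\lambda_k)$ increases with $k$, induction gives $x_k\le1/(1+\lambda_k)$. Hence $|H(x_k,\eta_k)|=1-x_k\ge\lambda_k/2$. ∎

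## 5 Conclusions

The residual bound for RVC-IPG follows from the co-coercivity and strong monotonicity of the regularized residual. Each step contracts the Lyapunov function at a rate of order $k^{-p-r}$, up to sampling and regularization errors, while updating the parameters inflates it by a factor of only $1+O(1/k)$. The condition $p+r<1$ ensures that the contraction dominates. This recovers the main theorem of [12], extends it to the last iterate and to biased oracles, and improves the complexity of the method. We have not investigated whether the dependence on the batch size in Theorem 1 is sharp.

## References

[1] Z. Alizadeh, F. Parra Polanco, and A. Jalilzadeh, *A projection-based algorithm for solving stochastic inverse variational inequality problems*, in Proc. Winter Simulation Conference, 2023, pp. 3532–3540.

[2] P. K. Anh and T. N. Hai, *Regularized dynamics for monotone inverse variational inequalities in Hilbert spaces*, Optim. Eng., 2024.

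[3] X. Cai, C. Song, C. Guzmán, and J. Diakonikolas, *Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions*, Adv. Neural Inf. Process. Syst., 35 (2022), pp. 24766–24779.

[4] Y. Cai and W. Zheng, *Last-iterate convergence of anchored gradient descent*, arXiv:2604.12235, 2026.

[5] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987), pp. 93–116.

[6] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905, 2026.

[7] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., 25 (1954), pp. 463–483.

[8] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[9] X. He and H. X. Liu, *Inverse variational inequalities with projection-based solution methods*, European J. Oper. Res., 208 (2011), pp. 12–18.

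[10] J.-H. Kim and A. Alacaoglu, *Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities*, arXiv:2609.15257, 2026.

[11] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., 27 (2017), pp. 640–660.

[12] G. Smith, Z. Alizadeh, and A. Jalilzadeh, *Regularized projection algorithms for monotone inverse variational inequalities*, arXiv:2607.03464, 2026.

[13] G. Smith and A. Jalilzadeh, *Residual feedback for transformed-state equilibrium seeking via general variational inequalities*, arXiv:2609.36286, 2026.

[14] A. Surina, A. Suggala, G. Tsoukalas, A. Kovsharov, S. Shirobokov, F. J. R. Ruiz, P. Kohli, and S. Chaudhuri, *An improved last-iterate convergence rate for anchored gradient descent ascent*, arXiv:2604.03782, 2026.

[15] Y.-B. Zhao and D. Li, *Monotonicity of fixed point and normal mappings associated with variational inequality and its application*, SIAM J. Optim., 11 (2001), pp. 962–973.
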